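\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Shannon capacity from tuples with many transversals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent lower bounds on the Shannon capacity $\Theta$ of odd cycles use an
independent set~$I$, a part $S\subseteq I$ that can be put in two positions, and
an independent set $X$ in which every vertex avoids one of the positions. We show
that any number of positions will do: if $|X|>|I|-|S|$, then $\Theta(G)>|I|$. The
result extends to several disjoint parts that are moved repeatedly. In particular,
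$\Theta(G)>|I|$ whenever forced colouring of the complement of $G$, started from
the clique $I$, runs into a conflict. For $t$ positions and $|X|=|I|$, the first
strong power in which a gain is guaranteed is exactly the least order of a
complete bipartite graph with hat guessing number at least~$t$.
\end{abstract}

\section{Introduction}

Write $\alpha(G)$ for the independence number of a finite graph $G$ and
$G^{\boxtimes d}$ for the strong product of $d$ copies of $G$. The
\emph{Shannon capacity} $\Theta(G):=\lim_{d\to\infty}\alpha(G^{\boxtimes d})^{1/d}$
measures how much can be sent without error over a channel with confusability
graph $G$~\cite{shannon}. It lies between $\alpha(G)$ and the Lov\'asz number
$\vartheta(G)$~\cite{lovasz}. Even the strict inequality $\Theta(G)>\alpha(G)$ can
be hard to establish. Bohman and Holzman~\cite{bh} proved it for complements of odd
cycles of length at least five, and Csonka and Simonyi~\cite{cs} for complements of
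Mycielskians of complete graphs $K_n$ with $n\ge2$.

A new source of such inequalities is the construction of Itty, Rosin, Carstensen
and Reichman~\cite{itty}. Gao~\cite{gao} made it recursive, Buys, Polak and
Zuiddam~\cite{bpz} recast it as a product of \emph{valid tuples}, and
Tandon~\cite{tandon} refined the recursion. In all of these works a part of an
independent set has exactly two positions, called transversals.

We ask whether the number two matters. With three or more transversals the square
of the graph may show no gain at all, and Theorem~\ref{thm:power} determines how
long the gain can be delayed when the auxiliary set is as large as the independent
set. For the capacity, however, the number of transversals is irrelevant. This
follows from our main result, Theorem~\ref{thm:main}, which says that the equality
$\Theta=\alpha$ passes to certain induced subgraphs. The strict inequalities
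of~\cite{bh,cs} are special cases.

\section{Copies and the deletion theorem}

We write $u\perp v$ if the vertices $u,v$ are distinct and non-adjacent, and
$A\perp B$ if $u\perp v$ for all $u\in A$ and $v\in B$. Thus $x\perp A$ means
$x\notin N_G[A]$. The coordinates of a strong power may be indexed by a finite set
$E$. Words $w,w'$ of $G^{\boxtimes E}$ satisfy $w\perp w'$ if and only if
$w_e\perp w'_e$ for some $e\in E$. The graph with no vertices has capacity $0$.

A \emph{tuple of width $t$} for $G$ is a list $(B,A_1,\dots,A_t,X)$ of independent
sets such that the \emph{transversals} $A_j$ have a common size $b\ge1$,
\[
 B\perp A_j\ \text{ for all } j,
 \qquad\text{and}\qquad
 X\cap N_G[A_1]\cap\dots\cap N_G[A_t]=\varnothing .
\]
We put $a=|B|+b$. A valid tuple $(I,S,f_0,f_1,X)$ in the sense of~\cite{bpz}, with
$S\ne\varnothing$, gives the tuple $(I\setminus S,f_0(S),f_1(S),X)$ of width two.
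Gao's product then yields $\alpha(G^{\boxtimes2})\ge(a-b)^2+2b|X|$.

The main theorem allows several parts to move, and lets new positions of one part
create new positions of the others. Let $I$ be an independent set, partitioned into
non-empty parts $S_1,\dots,S_m$. For $\ell\ge0$, $i\in[m]$ and $T\subseteq[m]$, define
$\mathcal C_i^0=\{S_i\}$ and
\begin{align*}
 W_T^\ell&=\{x\in V(G):\text{for every $i\in T$ there is $A\in\mathcal C_i^\ell$
 with $x\perp A$}\},\\
 \mathcal C_i^{\ell+1}&=\{A\subseteq W^\ell_{[m]\setminus\{i\}}:
 \text{$A$ is independent and $|A|=|S_i|$}\}.
\end{align*}
Since $S_i\in\mathcal C_i^1$, both sequences increase with $\ell$, so they
stabilise. Call their limits $W_T$ and $\mathcal C_i$, and call the members of
$\mathcal C_i$ the \emph{copies} of $S_i$. In words, a copy of $S_i$ is an
independent set of the same size in which every vertex avoids an earlier copy of
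each other part. Different vertices may avoid different copies, so a copy need not
extend to an independent set of size $|I|$.

\begin{theorem}\label{thm:main}
Let $I$ be an independent set of $G$, partitioned into non-empty parts
$S_1,\dots,S_m$. If $\Theta(G)=|I|$, then for every $T\subseteq[m]$,
\[
 \Theta(G[W_T])=|I|-\sum_{i\in T}|S_i| .
\]
\end{theorem}

Hence any independent subset of $W_T$ that is larger than the right-hand side
proves that $\Theta(G)>|I|$.

\begin{corollary}\label{cor:width}
If $G$ has a tuple of any width with $|X|>a-b$, then $\Theta(G)>a$.
\end{corollary}

\begin{proof}
Take $S_1=A_1$ and, if $B\ne\varnothing$, $S_2=B$. Every $A_j$ is a copy of $S_1$,
so $X\subseteq W_{\{1\}}$.
\end{proof}

The inequality $|X|>a-b$ cannot be relaxed, since $X=B$ is always allowed, even in
the edgeless graph on $a$ vertices.

\begin{example}\label{ex:universal}
Let $t\ge2$ divide $a$. The graph $G_{a,t}$ consists of a set $B$ of $a-1$
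vertices, vertices $s_1,\dots,s_t$, and sets $X_1,\dots,X_t$ of $a/t$ vertices each.
The sets $B$ and $X=X_1\cup\dots\cup X_t$ are independent, $s_j\perp B\cup X_j$, and
all other pairs are adjacent. Then $(B,\{s_1\},\dots,\{s_t\},X)$ is a tuple of width
$t$ with $|X|=a$, so $\Theta(G_{a,t})>a$. In the eight-vertex graph $G_{3,3}$, any
two of the three transversals admit only auxiliary sets of size at most $2=a-b$.
\end{example}

\begin{example}
The parts must be disjoint. Take disjoint independent sets $S_1,S_2,S_3$ of size
$3$ and $A,A'$ of size $6$, and one more vertex $x$. Let $I=S_1\cup S_2\cup S_3$ be
independent, let $A\perp S_3$, $A'\perp S_1$ and $x\perp A\cup A'$, and let all
other pairs be adjacent. Then $A$ can replace $S_1\cup S_2$ and $A'$ can replace
$S_2\cup S_3$. These two subsets cover $I$, and $x$ avoids both replacements.
Nevertheless $\Theta(G)=9=|I|$.

To see this, let $\sigma_1,\sigma_2,\sigma_3\in\mathbb R^3$ be orthogonal vectors of
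squared length $3$, with sum $c$. To the classes $P=S_i,A,A',\{x\}$ assign the vectors
$\xi_P=\sigma_i$, $\sigma_1+\sigma_2$, $\sigma_2+\sigma_3$,
$(\sigma_1-\sigma_2+\sigma_3)/3$. Then $\|\xi_P\|^2=\langle\xi_P,c\rangle=|P|$. Map
$v\in P$ to $(\xi_P/|P|,\ \mathbf 1_{\{v\}}-\mathbf 1_P/|P|)\in\mathbb R^3\oplus\mathbb R^{V(G)}$.
This is an orthonormal representation in which every vector has inner product $1/3$
with the unit vector $(c/3,0)$, so $\vartheta(G)\le9$. The vectors $\xi_P$ come from
the Hardy-type contextuality argument of Cabello et al.~\cite{cabello}.
\end{example}

\section{Proof of the deletion theorem}

The proof has two steps. We first use hat guessing to build a large independent
set in a strong power, whose words consist mostly of letters from copies of one
part. This turns a counterexample at depth $\ell+1$ in $G$ into a counterexample at
depth $\ell$ in a power of $G$. We then induct on the depth.

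\subsection*{Hat guessing}

Let $W$ be a finite set of colours. Maps $g:W^{n_1}\to W^{n_2}$ and
$h:W^{n_2}\to W^{n_1}$ form a \emph{winning pair} if, for all $u\in W^{n_1}$ and
$v\in W^{n_2}$, either $g(u)$ agrees with $v$ in some entry or $h(v)$ agrees with
$u$ in some entry. This is a winning strategy for the hat guessing game on
$K_{n_1,n_2}$.

\begin{lemma}[\cite{butler}]\label{lem:hat}
For every non-empty finite set $W$ there are $n\ge1$ and a winning pair
$g,h:W^n\to W^n$.
\end{lemma}

\begin{proof}
Let $t=|W|$ and $n_1=t$. Index the entries of $v$ by the functions
$\varphi:W^t\to W$, and put $g(u)_\varphi=\varphi(u)$. Any $t$ distinct vectors $u$
are mapped onto $W$ by some $\varphi$. So for each $v$ there are fewer than $t$
vectors $u$ for which $g(u)$ differs from $v$ in every entry. Let $h(v)$ agree with
the $j$th of them in entry $j$. Finally add dummy entries to $u$ to make the two
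lengths equal.
\end{proof}

Much shorter winning pairs were found by Alon, Ben-Eliezer, Shangguan and
Tamo~\cite{abst}. They are also an ingredient of OpenAI's recent lower bound on
multicolour Ramsey numbers; see~\cite[Section~3.1]{steiner}.

\subsection*{The construction}

\begin{lemma}\label{lem:code}
Let $p\ge1$ and $q\ge0$ be integers, and let $W\subseteq V(G)$ satisfy
$\Theta(G[W])>q$. For each $x\in W$ let $A_x$ be an independent set of size $p$ with
$x\perp A_x$, and put $U=\bigcup_{x\in W}A_x$. Then there are a non-empty finite set
$E$, a family $\Delta$ of subsets of $E$ closed under taking subsets, and an
independent set $C$ in $G^{\boxtimes E}$ such that
$\{e:w_e\notin U\}\in\Delta$ for every $w\in C$, and
\[
 |C|>\sum_{Q\in\Delta}q^{|Q|}p^{|E|-|Q|}.
\]
\end{lemma}

\begin{proof}
Take $n,g,h$ from Lemma~\ref{lem:hat} for the colour set $W$. For $r\ge n$ put
\[
 L_r=\sum_{j<n}\binom rj q^{r-j}p^j .
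\]
This is zero if $q=0$, and is $q^r$ times a polynomial in $r$ otherwise. Since
$\Theta(G[W])>q$, we can fix $r\ge n$ and an independent set $Y\subseteq W^r$ of
$G^{\boxtimes r}$ with $|Y|\ge L_r+1$. Fix also an integer $k>(p+q)^r$.

\emph{The coordinates.}
Let $\mathcal J$ be the family of $n$-element subsets of $[r]$, in some linear
order. For $s\in[r]$ let $\mathcal J_s=\{J\in\mathcal J:s\in J\}$. Put
\[
 Z=[k]^{\mathcal J},\qquad
 E=\{(s,y):s\in[r],\ y\in[k]^{\mathcal J_s}\}.
\]
Each $z\in Z$ selects the $r$ coordinates $e(s,z)=(s,z|_{\mathcal J_s})$, $s\in[r]$.
Let $Q_z$ be the set of these coordinates, and let $\Delta$ consist of all subsets
of the sets $Q_z$.

\emph{The words.}
For $u\in W^r$ and $J=\{s_1<\dots<s_n\}$ write $u_J=(u_{s_1},\dots,u_{s_n})$. For
$z\in Z$ and $u\in Y$ we define a product set $R(z,u)\subseteq V(G)^E$ by giving its
factor at each $(s,y)\in E$. If $y=z|_{\mathcal J_s}$, the factor is $\{u_s\}$.
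Otherwise let $J$ be the first member of $\mathcal J_s$ with $y(J)\ne z(J)$, and let
$s$ be the $j$th smallest element of $J$. The factor is then $A_x$, where
\[
 x=\begin{cases}
 g(u_J)_j&\text{if } z(J)<y(J),\\
 h(u_J)_j&\text{if } z(J)>y(J).
 \end{cases}
\]
So $R(z,u)$ is an independent set of size $p^{|E|-r}$, and its words have letters
from $U$ at all coordinates outside $Q_z$. Let $C$ be the union of the sets $R(z,u)$.

\emph{Independence.}
We show that $R(z,u)\perp R(z',v)$ whenever $(z,u)\ne(z',v)$. If $z=z'$, then
$u_s\perp v_s$ for some $s$, and the coordinate $e(s,z)$ separates the two sets.

If $z\ne z'$, let $J=\{s_1<\dots<s_n\}$ be the first member of $\mathcal J$ on which
they differ, say with $z(J)<z'(J)$. For every $j$, this is also the first member of
$\mathcal J_{s_j}$ on which they differ. The factors are therefore as follows.
\[
\begin{array}{c|cc}
 & \text{at } e(s_j,z) & \text{at } e(s_j,z')\\ \hline
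 R(z,u) & \{u_{s_j}\} & A_{g(u_J)_j}\\
 R(z',v) & A_{h(v_J)_j} & \{v_{s_j}\}
\end{array}
\]
Since $g,h$ is a winning pair, some $j$ has $g(u_J)_j=v_{s_j}$ or
$h(v_J)_j=u_{s_j}$. As $x\perp A_x$ for all $x\in W$, one of these two coordinates
separates the sets. Hence $C$ is independent and $|C|=|Z|\,|Y|\,p^{|E|-r}$.

\emph{The count.}
Every member of $\Delta$ has the form $\{e(s,z):s\notin D\}$ with $z\in Z$ and
$D\subseteq[r]$. For a given $D$ there are at most $|Z|$ such sets. If $|D|\ge n$,
then $D$ contains some $J\in\mathcal J$ and the set does not depend on $z(J)$, so
there are at most $|Z|/k$. It follows that
\[
 \sum_{Q\in\Delta}q^{|Q|}p^{|E|-|Q|}
 \le |Z|\,p^{|E|-r}\Bigl(L_r+\frac{(p+q)^r}{k}\Bigr)
 <|Z|\,p^{|E|-r}\,|Y|=|C|.\qedhere
\]
\end{proof}

\subsection*{The induction}

In $G^{\boxtimes E}$ we partition $I^E$ into the parts
$S_\pi=\prod_{e\in E}S_{\pi(e)}$ with $\pi\in[m]^E$, and define
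$\mathcal C^\ell_\pi$ with respect to this partition.

\begin{lemma}\label{lem:copies}
Let $\ell\ge0$.
\begin{enumerate}
\item[(a)] If $A_e\in\mathcal C^\ell_{\pi(e)}$ for all $e\in E$, then
$\prod_eA_e\in\mathcal C^\ell_\pi$.
\item[(b)] Let $T\subseteq[m]$ and $i\in[m]\setminus T$. Equip $G'=G[W_T^\ell]$ with
the parts $S_{i'}$, $i'\notin T$. Then
$W^\ell_{T\cup\{i\}}(G)\subseteq W^\ell_{\{i\}}(G')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The case $\ell=0$ is clear. Assume the statement for $\ell$, and let
$A_e\in\mathcal C^{\ell+1}_{\pi(e)}$ for all $e$. The product is independent and has
size $|S_\pi|$. Let $w$ be one of its words, let $\pi'\ne\pi$, and choose $e$ with
$\pi'(e)\ne\pi(e)$. Then $w_e\perp A'$ for some $A'\in\mathcal C^\ell_{\pi'(e)}$. Hence
$w\perp A'\times\prod_{e'\ne e}S_{\pi'(e')}$, and this set lies in
$\mathcal C^\ell_{\pi'}$ by assumption.

(b) We show by induction on $j\le\ell$ that
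$\mathcal C^j_{i'}(G)\subseteq\mathcal C^j_{i'}(G')$ for all $i'\notin T$. For $j=0$
this holds because $S_{i'}\subseteq W^0_T\subseteq V(G')$. Let $j<\ell$ and
$A\in\mathcal C^{j+1}_{i'}(G)$. Then
$A\subseteq W^j_{[m]\setminus\{i'\}}\subseteq W^\ell_T=V(G')$. For every
$i''\notin T\cup\{i'\}$, each vertex of $A$ avoids a member of
$\mathcal C^j_{i''}(G)\subseteq\mathcal C^j_{i''}(G')$. So
$A\in\mathcal C^{j+1}_{i'}(G')$. The case $j=\ell$, $i'=i$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove by induction on $\ell$ that
\begin{equation}\label{eq:depth}
 \Theta(G[W_T^\ell])=\sum_{i\notin T}|S_i|
\end{equation}
for all graphs $G$, all partitioned independent sets $I$ with $\Theta(G)=|I|$, and
all $T$. The left-hand side is at least the right-hand side, because $W_T^\ell$
contains the parts with index outside $T$.

For $\ell=0$, the graph $G$ contains the disjoint union of $G[W_T^0]$ and the
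edgeless graph on $\bigcup_{i\in T}S_i$ as an induced subgraph. Shannon's inequality
$\Theta(G_1\sqcup G_2)\ge\Theta(G_1)+\Theta(G_2)$~\cite{shannon} gives~\eqref{eq:depth}.

Assume~\eqref{eq:depth} at depth $\ell$. At depth $\ell+1$ we first treat $T=\{i\}$.
Put $W=W^{\ell+1}_{\{i\}}$, $p=|S_i|$ and $q=|I|-p$, and suppose that
$\Theta(G[W])>q$. For $x\in W$ choose $A_x\in\mathcal C_i^{\ell+1}$ with
$x\perp A_x$. The union $U$ of these sets lies in $W^\ell_{[m]\setminus\{i\}}$. Take
$E,\Delta,C$ from Lemma~\ref{lem:code}, and let
\[
 \mathbf T=\bigl\{\pi\in[m]^E:\{e:\pi(e)\ne i\}\notin\Delta\bigr\}.
\]
Let $w\in C$ and $\pi\in\mathbf T$. Since $\Delta$ is closed under taking subsets,
there is a coordinate $e$ with $\pi(e)\ne i$ and $w_e\in U$. Then $w_e\perp A'$ for
some $A'\in\mathcal C^\ell_{\pi(e)}$, so $w\perp A'\times\prod_{e'\ne e}S_{\pi(e')}$.
This set lies in $\mathcal C^\ell_\pi$ by Lemma~\ref{lem:copies}(a). Thus
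$C\subseteq W^\ell_{\mathbf T}(G^{\boxtimes E})$. As
$\Theta(G^{\boxtimes E})=|I^E|$, the induction hypothesis applies to
$G^{\boxtimes E}$ and gives
\[
 |C|\le\sum_{\pi\notin\mathbf T}|S_\pi|=\sum_{Q\in\Delta}q^{|Q|}p^{|E|-|Q|}.
\]
This contradicts Lemma~\ref{lem:code}. So~\eqref{eq:depth} holds at depth $\ell+1$
for all graphs when $|T|=1$.

For general $T$ at depth $\ell+1$ we induct on $|T|$, the case $T=\varnothing$ being
trivial. Suppose that~\eqref{eq:depth} holds for $T$, and let $i\notin T$. Then the
capacity of $G'=G[W_T^{\ell+1}]$ equals the total size of its parts, so the case just
proved applies to $G'$. With Lemma~\ref{lem:copies}(b) we get
\[
 \Theta\bigl(G[W^{\ell+1}_{T\cup\{i\}}]\bigr)
 \le\Theta\bigl(G'[W^{\ell+1}_{\{i\}}(G')]\bigr)
 =\sum_{i'\notin T\cup\{i\}}|S_{i'}| .
\]
This completes the induction. The theorem follows since $W_T=W_T^\ell$ for
large~$\ell$.
\end{proof}

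\section{Bounds obtained by forcing}

We now apply Theorem~\ref{thm:main} with $T=[m]$. In this case it says that
$\Theta(G)>|I|$ as soon as a single vertex avoids a copy of every part.

\subsection*{Forced colourings}

Let $I$ be a clique of size $a\ge1$ in a graph $H$, and give its vertices $a$ distinct
colours. \emph{Forced colouring} is the following process: as long as there is an
uncoloured vertex whose coloured neighbours show exactly $a-1$ colours, give one such
vertex the missing colour. A \emph{conflict} is a vertex whose neighbours show all
$a$ colours. A conflict proves that $\chi(H)>a$. It also proves the following, which is
stronger because $\Theta(\overline H)\le\chi(H)$.

\begin{corollary}\label{cor:colour}
If forced colouring of $H$ from a clique of size $a$ produces a conflict, then
$\Theta(\overline H)>a$.
\end{corollary}

\begin{proof}
In $G=\overline H$, partition $I$ into singletons. By induction along the process,
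every vertex of colour $i$ forms a copy of the $i$th part. So a conflict lies in
$W_{[a]}$.
\end{proof}

Colouring around an odd cycle, starting from an edge, gives
$\Theta(\overline{C_{2n+1}})>2$, which is due to Bohman and Holzman~\cite{bh}. In the
Mycielskian $M(K_n)$ each twin vertex is forced to take the colour of its original,
and the apex is a conflict. This gives $\Theta(\overline{M(K_n)})>n$, which is due to
Csonka and Simonyi~\cite{cs}. For these two families the constructions
in~\cite{bh,cs,zhu} use much smaller powers than ours.

\subsection*{Graphs connected by exchanges}

An \emph{exchange} passes from one maximum independent set to another by replacing
a single vertex.

\begin{corollary}
Let $I$ be a maximum independent set of $G$, and suppose that every vertex lies in a
set that can be reached from $I$ by exchanges. Then $\Theta(G)=\alpha(G)$ if and only
if $V(G)$ can be covered by $\alpha(G)$ cliques.
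\end{corollary}

\begin{proof}
The clique cover number is an upper bound on $\Theta(G)$. Conversely, let
$\Theta(G)=\alpha(G)=a$, and run forced colouring of $\overline G$ from $I$ until it
stops. The partial colouring is proper, and by Corollary~\ref{cor:colour} there is no
conflict. If a maximum independent set is fully coloured, then a vertex brought in by an
exchange has neighbours of $a-1$ colours in $\overline G$, so it is coloured too.
Hence all vertices are coloured, and the colour classes are $a$ cliques of $G$.
\end{proof}

For instance, a plane triangulation $H$ satisfies $\Theta(\overline H)=3$ if and only
if it is $3$-colourable.

\subsection*{Critical graphs}

A graph is \emph{$\alpha$-critical} if deleting any edge increases its independence
number. Odd cycles are the basic examples.

\begin{corollary}
Every connected $\alpha$-critical graph $G$ that is not complete satisfies
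$\Theta(G)>\alpha(G)$.
\end{corollary}

\begin{proof}
Partition a maximum independent set into $S_1=\{s\}$ and $S_2\ne\varnothing$. Suppose
that $\{u\}$ is a copy of $S_1$ and $uv$ is an edge. By criticality there is an
independent set $B$ of size $\alpha(G)-1$ with $B\perp\{u,v\}$. Then $B$ is a copy of
$S_2$, and so $\{v\}$ is a copy of $S_1$. By connectivity every vertex forms a copy of
$S_1$, including the vertices of $S_2$. Since $s\perp S_2$, we get $s\in W_{\{1,2\}}$.
\end{proof}

\section{The first power with a gain}

For $t\ge2$ let $\nu(t)$ be the least value of $n_1+n_2$ for which there is a winning
pair with $t$ colours. Equivalently, $\nu(t)$ is the least order of a complete
bipartite graph with hat guessing number at least $t$.

\begin{theorem}\label{thm:power}
Let $t\ge2$ and $\nu=\nu(t)$.
\begin{enumerate}
\item[(a)] If $G$ has a tuple of width $t$ with $|X|=a$, then
$\alpha(G^{\boxtimes\nu})\ge a^\nu+b^\nu$.
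\item[(b)] If $t$ divides $a$ and $a>(4t(2t+1))^\nu$, then the graph of
Example~\ref{ex:universal} satisfies $\alpha(G_{a,t}^{\boxtimes N})=a^N$ for all
$1\le N<\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take a winning pair $g,h$ with colour set $[t]$ and $n_1+n_2=\nu$. For $x\in X$
choose $\kappa(x)\in[t]$ with $x\perp A_{\kappa(x)}$, and apply $\kappa$ to words letter
by letter. For $u\in[t]^n$ write $A(u)=\prod_jA_{u_j}$, and put
$B_n=(B\cup A_1)^n\setminus A_1^n$. Consider
\[
 (B_{n_1}\times B_{n_2})\ \cup
 \bigcup_{x\in X^{n_1}}\{x\}\times A\bigl(g(\kappa(x))\bigr)\ \cup
 \bigcup_{y\in X^{n_2}}A\bigl(h(\kappa(y))\bigr)\times\{y\}.
\]
Each of the three pieces is independent. The first is separated from the other two
because $B_n\perp A(u)$ for every $u$. The second is separated from the third because
the pair is winning. The total size is
$(a^{n_1}-b^{n_1})(a^{n_2}-b^{n_2})+a^{n_1}b^{n_2}+b^{n_1}a^{n_2}=a^\nu+b^\nu$.

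(b) Suppose that $N<\nu$ and that $C$ is independent in $G_{a,t}^{\boxtimes N}$ with
$|C|>a^N$. We extract from $C$ a winning pair with $n_1+n_2\le N$, contradicting the
definition of $\nu$.

\emph{Reduction to boxes.}
Call $B$, the sets $\{s_j\}$ and the sets $X_j$ \emph{classes}, and call a product of
$N$ classes a \emph{box}. Vertices of one class are non-adjacent and have the same
neighbours. So, in a given coordinate, we may replace the slices of $C$ at all vertices
of a class by the largest of them. This keeps $C$ independent and does not decrease its
size. After doing this in every coordinate in turn, $C$ is a union of boxes. Any two of
these boxes have a coordinate in which their classes are $B$ and $\{s_j\}$, or $X_j$ and
$X_{j'}$ with $j\ne j'$, or $\{s_j\}$ and $X_j$.

\emph{A minimal state that is covered twice.}
A \emph{state} is a pair $(\eta,\omega)$ with $\eta\subseteq[N]$ and $\omega\in[t]^N$. A
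box \emph{fits} the state if $e\notin\eta$ wherever it has class $B$, $e\in\eta$
wherever it has a class $\{s_j\}$, and $\omega_e=j$ wherever it has class $X_j$. Let
$\mu(\eta,\omega)\le(2t+1)^N$ be the number of boxes of $C$ that fit. Choose $\omega$
uniformly, and put each $e$ in $\eta$ independently with probability $1/a$. Then
$\mathbb E\mu=|C|/a^N>1$.

Let $d$ be the least size of $\eta$ among the states with $\mu\ne1$. If no state with
$|\eta|=d$ had $\mu\ge2$, we would get
\[
 \mathbb E\mu-1\le-a^{-d}(2t)^{-N}+2^N(2t+1)^Na^{-d-1}<0 .
\]
So we can fix a state with $|\eta|=d$ and $\mu=M\ge2$. Two boxes that fit a common state
can only be separated by a pair $\{s_j\},X_j$, at a coordinate in $\eta$. In particular
$\eta\ne\varnothing$.

Keep $\omega$ fixed outside $\eta$, and let it range over $\Omega=[t]^\eta$ on $\eta$. By
the minimality of $d$,
\[
 \mu(\eta,\omega)-1=\sum_{\eta'\subseteq\eta}(-1)^{|\eta\setminus\eta'|}\mu(\eta',\omega).
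\]
A box that has a class $X_j$ at some coordinate in $\eta$ contributes zero to the sum.
The contribution of any other box does not depend on $\omega\in\Omega$. Hence
$\mu(\eta,\omega)=M$ for all $\omega\in\Omega$.

\emph{The winning pair.}
From now on consider only the boxes $R$ of $C$ that fit $(\eta,\omega)$ for some
$\omega\in\Omega$. Let $Q(R)\subseteq\eta$ be the set of coordinates in $\eta$ where $R$
has a class $X_j$. On the rest of $\eta$ it has classes $\{s_j\}$. The $\omega$ for which
$R$ fits form a subcube $\Omega_R$, obtained by fixing the coordinates in $Q(R)$. If
$R\ne R'$ and $\omega\in\Omega_R\cap\Omega_{R'}$, then $Q(R)\cap Q(R')=\varnothing$.
Indeed, for a common element $e$ both boxes would fit $(\eta\setminus\{e\},\omega)$,
contrary to the minimality of $d$.

Fix $R$. The subcubes $\Omega_{R'}$ with $R'\ne R$ that meet $\Omega_R$ cover each point of
$\Omega_R$ exactly $M-1$ times. They do not restrict the coordinates in $Q(R)$, so they
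cover each point of $\Omega$ exactly $M-1$ times. Let $\mathcal P_R$ consist of $R$ and
the boxes whose subcubes miss $\Omega_R$. Its subcubes therefore partition $\Omega$. If
$R'\in\mathcal P_R$, then $\mathcal P_R\subseteq\mathcal P_{R'}$, and so
$\mathcal P_R=\mathcal P_{R'}$.

Since $M\ge2$, there are two different such families $\mathcal P_1,\mathcal P_2$. They are
disjoint, and every subcube of the first meets every subcube of the second. Hence the sets
$E_i=\bigcup_{R\in\mathcal P_i}Q(R)$, $i=1,2$, are disjoint. Each $u\in[t]^{E_1}$
determines the unique box $R\in\mathcal P_1$ whose subcube is consistent with $u$. At
$e\in E_2$ this box has a class $\{s_j\}$, and we put $g(u)_e=j$. In the same way, each
$v\in[t]^{E_2}$ determines a box $R'\in\mathcal P_2$ and a vector $h(v)\in[t]^{E_1}$. The
boxes $R,R'$ fit a common state, so they are separated by a pair $\{s_j\},X_j$ at some
$e\in Q(R')\cup Q(R)$. This says that $g(u)_e=v_e$ or $h(v)_e=u_e$. So $g,h$ is a winning
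pair, and $|E_1|+|E_2|\le N$.
\end{proof}

Both sides of a winning pair have length at least $t-1$~\cite{gg}, so $\nu(t)\ge2t-2$. For
$t=2$ take $g(u)=u$ and let $h(v)$ be the colour other than $v$. Then $\nu(2)=2$, and
part~(a) is the bound of~\cite{itty,gao}. For $t=3$ the game on $K_{2,2}$ is known to be
winnable~\cite{butler}; one can take $g(u)=(u_1+u_2,u_1-u_2)$ over $\mathbb Z_3$ and
$h=g^{-1}$. So $\nu(3)=4$, and $\alpha(G_{3,3}^{\boxtimes4})\ge82$. In general
$\nu(t)\le t^{2+o(1)}$ by~\cite{abst}, while a recent theorem of
Ran{\dj}elovi\'c~\cite{ran} gives $\nu(t)/t\to\infty$.

\section{Scope}

Theorem~\ref{thm:main} is qualitative. Its proof passes to a very large power at each level
of the induction, and it does not improve the numerical bounds for odd cycles
in~\cite{bpz,tandon}. The proofs use no computer calculations and have not been formalised.

\end{document}
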